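\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}

\title{Limits of the Augmented High Order Compact Solver for Biharmonic Problems with Positive Variable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $-\Delta(\alpha\Delta u)+\beta\Delta u=f$, for which Li, Pan, Qian and Wang recently gave a fast augmented solver. Their analysis admits a variable $\alpha$ only when $\beta=0$. We show that smoothness and positivity cannot replace this restriction. On $(0,1)^d$, $d=2,3$, with at least one clamped face and Navier conditions on the others, we construct smooth positive coefficients for which the homogeneous problem has a nonzero solution, although both second-order subproblems obey the maximum principle. The ratio $\beta/\alpha$ can be any prescribed positive constant. Alternatively, $\beta$ can be arbitrarily close to $1$ in $L^\infty\cap W^{1,p}$ for any $p<d$, which is impossible for $p>d$. In two dimensions, for $\beta\le\varepsilon\alpha$ with $\varepsilon$ small and $\alpha$ constant in a fixed boundary strip, the least contrast $\max\alpha/\min\alpha$ that permits this breakdown lies between $C^{-1}\varepsilon^{-3}$ and $C\varepsilon^{-3}\log^{12}(1/\varepsilon)$. The standard energy estimate gives only a lower bound of order $\varepsilon^{-2}$. With one clamped face, the discrete Schur complement of each example has condition number at least of order $h^{-4}$.
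\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Smooth positive coefficients can make the augmented system singular in 2D and 3D.
\item This happens for every constant ratio $\beta/\alpha>0$, and also with $\beta$ uniformly close to $1$.
\item In 2D, with $\alpha$ constant in a fixed boundary strip, the critical contrast has exponent exactly $3$.
\end{itemize}

\section{Introduction}
Mixed methods for plate problems replace a fourth-order equation by two second-order ones. For the variable-coefficient equation
\begin{equation}\label{eq-pde}
-\Delta(\alpha\Delta u)+\beta\Delta u=f,
\end{equation}
the variable $v=\alpha\Delta u$ gives $\Delta u=v/\alpha$ and $-\Delta v+(\beta/\alpha)v=f$. On a clamped boundary the values of $v$ are unknown. Li, Pan, Qian and Wang~\cite{LPQW} compute them from a boundary Schur complement and discretize both equations by a high order compact (HOC) scheme. They prove a conditional error bound for constant coefficients and state that the argument covers variable $\alpha$ if $\beta=0$. Their experiments with variable $\alpha>0$ and $\beta>0$ show fourth-order convergence. In that case both subproblems satisfy the maximum principle, so one may expect the theory to extend to all smooth positive coefficients. The present paper asks how far it does.

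Earlier work related to this question falls into two groups. The first treats coercive problems. For $\Delta^2$, Glowinski and Pironneau~\cite{GP} showed that the boundary operator is symmetric and positive definite, and Antonietti, Matalon and Verani~\cite{AMV} preserved this property in a hybrid high-order discretization. Fast solvers and finite difference error estimates for $\Delta^2$ are given in~\cite{Bj,MSS,PLLF}. Coercivity also holds for a tension term $\operatorname{div}(\beta\nabla u)$ with $\beta\ge0$. The splitting above, however, uses the term $\beta\Delta u$, and then the energy argument needs extra assumptions.

The second group consists of examples of nonuniqueness. Buckling loads make \eqref{eq-pde} singular for certain negative $\beta$, and interior transmission eigenvalues~\cite{CCH} give null solutions for products of two Helmholtz operators. Pli\'s~\cite{Pl} constructed a smooth fourth-order elliptic operator with a compactly supported null solution. These examples do not have the form \eqref{eq-pde} with $\alpha,\beta>0$, and we know of no earlier one that does.

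Our results, on the unit square and cube, are the following.
\begin{itemize}
\item For every constant $c>0$ there is a smooth $\alpha>0$ such that the problem with $\beta=c\alpha$ is singular. Both subproblems then have constant-coefficient operators and can be solved by FFT.
\item A constant $\beta>0$ gives unique solvability for every $\alpha$. This survives small perturbations of $\beta$ in $W^{1,p}$ for $p>d$, and it fails for $p<d$ even if the perturbation is also uniformly small.
\item In two dimensions, for $\beta\le\varepsilon\alpha$ and $\alpha$ constant in a fixed boundary strip, the critical contrast is $\varepsilon^{-3}$ up to a logarithmic factor as $\varepsilon\to0$.
\end{itemize}
All the examples rest on one principle: if no harmonic function has the same signs as $v$, then $v$ can be made orthogonal to the harmonic functions by a positive weight. It is an infinite-dimensional relative of the sign-reversal test for matrices with positive principal minors~\cite{FP}. We implement it by a fixed point theorem, so the coefficients are not given in closed form.

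Section~2 sets up the augmented formulation. Section~3 states and proves the main results, and Section~4 applies them to the discrete solver. Section~5 concludes.

\section{The augmented formulation}
Let $\Omega=(0,1)^d$ with $d=2,3$. Let $\partial\Omega_1$ be any nonempty union of faces, and let $\partial\Omega_2$ be the union of the others. We impose
\[
u=0\ \text{ on }\partial\Omega,\qquad u_{\bf n}=0\ \text{ on }\partial\Omega_1,\qquad \Delta u=0\ \text{ on }\partial\Omega_2 .
\]
A pair $(\alpha,\beta)$ is \emph{admissible} if both functions are $C^\infty$ and strictly positive on $\overline\Omega$. Its \emph{contrast} is $\max\alpha/\min\alpha$. Throughout,
\[
a=1/\alpha,\qquad c=\beta/\alpha .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $t^+=\max(t,0)$. All cutoff functions are smooth with values in $[0,1]$.

\subsection{Augmented method}
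Put $X=\{u\in H^2(\Omega)\cap H^1_0(\Omega):u_{\bf n}=0\text{ on }\partial\Omega_1\}$. We call a pair \emph{singular} if some nonzero $u\in X$ satisfies
\begin{equation}\label{eq-weak}
(\alpha\Delta u,\Delta w)=(\beta\Delta u,w)\qquad\text{for all }w\in X .
\end{equation}
By the Fredholm alternative, the null space is finite-dimensional, and a pair is nonsingular exactly when \eqref{eq-pde} is uniquely solvable for every $f\in L^2(\Omega)$.

Let $G$ be the inverse of $-\Delta$ with zero Dirichlet data. Since $\Omega$ is convex, $G$ is an isomorphism from $L^2$ onto $H^2\cap H^1_0$, and so $\Delta X$ is closed in $L^2$. Define
\[
\cH=(\Delta X)^\perp .
\]
The elements of $\cH$ are harmonic. They are the harmonic extensions of the augmented variable $q=v|_{\partial\Omega_1}$.

\begin{lemma}\label{lem-crit}
A pair is singular if and only if there is a nonzero $v\in L^2(\Omega)$ with
\begin{equation}\label{eq-crit}
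v+G(cv)\in\cH\qquad\text{and}\qquad av\perp\cH .
\end{equation}
\end{lemma}

\begin{proof}
The second condition says that $av=\Delta u$ for some $u\in X$. Equation \eqref{eq-weak} then reads $(v,\Delta w)=(cv,w)$. Since $w=-G\Delta w$, this is the first condition.
\end{proof}

Taking $w=u$ in \eqref{eq-weak} gives the energy identity
\begin{equation}\label{eq-energy}
\int av^2=\int cuv .
\end{equation}
Suppose a singular pair has $c\le\varepsilon$ and contrast $\kappa$. Normalize so that $1\le a\le\kappa$ and $\int av^2=1$. Then $\|v\|\le1$ and $d\pi^2\|u\|\le\|av\|\le\kappa^{1/2}$, so \eqref{eq-energy} yields the standard bound
\begin{equation}\label{eq-standard}
\kappa\ge(d\pi^2/\varepsilon)^2 .
\end{equation}

\subsection{HOC finite difference discretization}
For the discrete statements we use the setting of the convergence tests in~\cite{LPQW}, where $\partial\Omega_1=\{x_1=0\}$. Take a uniform grid of spacing $h$, and let $\delta_i^2$ be the centered second difference quotients. The compact operators are
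\[
L_h=\sum_i\delta_i^2+\frac{h^2}{6}\sum_{i<j}\delta_i^2\delta_j^2,\qquad M=I+\frac{h^2}{12}\sum_i\delta_i^2 .
\]
Given values $Q$ at the interior nodes of $\partial\Omega_1$, solve
\begin{equation}\label{eq-hoc}
-L_hV+M(cV)=0,\qquad L_hU=M(aV),
\end{equation}
with $V=Q$ at those nodes and all other boundary values zero. Up to a sign convention, the Schur complement of~\cite{LPQW} is
\[
S_hQ=Q-\frac{\alpha}{h^2}\Bigl(6U_1-\frac32U_2+\frac29U_3\Bigr),
\]
where $U_i$ is the restriction of $U$ to the layer $x_1=ih$.

\section{Solvability analysis}
The following three theorems hold for every choice of $\partial\Omega_1$, including the fully clamped case.

\begin{theorem}\label{thm-ratio}
Let $c>0$ be a constant and let $D\Subset\Omega$ be a ball. There is a singular admissible pair with $\beta=c\alpha$ in $\Omega$ and $\alpha=1$ outside $D$.
\end{theorem}

\begin{theorem}\label{thm-beta}
\textup{(i)} Let $1\le p<d$ and $0<\eta\le1$. There is a singular admissible pair, constant near $\partial\Omega$, with $1\le\beta\le1+\eta$ and $\|\nabla\beta\|_{L^p}\le\eta$.

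\textup{(ii)} Let $p>d$, or $p=d=3$. There is $\eta_p>0$ such that every admissible pair with $\|\nabla\log\beta\|_{L^p}\le\eta_p$ is nonsingular.
\end{theorem}

Fix $0<r_0<1/2$. Let $\kappa_*(\varepsilon)$ be the infimum of the contrasts of singular admissible pairs for which $\beta\le\varepsilon\alpha$ and $\alpha$ is constant within distance $r_0$ of $\partial\Omega$.

\begin{theorem}\label{thm-contrast}
Let $d=2$. There is $C=C(r_0)$ such that, for all sufficiently small $\varepsilon>0$,
\[
C^{-1}\varepsilon^{-3}\le\kappa_*(\varepsilon)\le C\varepsilon^{-3}\log^{12}(1/\varepsilon).
\]
The upper bound also holds for $d=3$. It is realized by pairs that are constant near $\partial\Omega$.
\end{theorem}

\begin{remark}
No such examples exist on an interval. A nonzero solution of $v''=cv$ with $c\ge0$ has at most one zero, which is simple. An affine function therefore has the same signs and the same zero as $v$, and this contradicts $av\perp\cH$.
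\end{remark}

The proofs use four lemmas, which are proved in the appendix. Lemma~\ref{lem-sign} is the main tool. Lemmas~\ref{lem-fix} and~\ref{lem-runge} are standard forms of Schauder's theorem and of the Runge property~\cite{Lax}. Let $\cB$ be the closed ball of radius $\rho>0$ about the origin of $\cH$. Set $\sigma(t)=e^{-1/t}$ for $t>0$ and $\sigma(t)=0$ for $t\le0$.

\begin{lemma}\label{lem-sign}
Let $\chi\in C_c^\infty(\Omega)$ be a cutoff. Let $\phi\mapsto v_\phi$ be continuous from $\cB$ to $L^2(\Omega)$, with each $v_\phi\in C^\infty(\Omega)$ and with $\{v_\phi-\phi\}$ relatively compact. Suppose that, for some $\kappa,\gamma>0$,
\begin{equation}\label{eq-sign}
(v_\phi,\phi)+\kappa\int\chi\,(\phi v_\phi)^+\ge\gamma\qquad\text{whenever }\|\phi\|=\rho .
\end{equation}
Then there are $\phi\in\cB$ and $a\in C^\infty(\overline\Omega)$ with $1\le a\le1+\kappa\chi$ and $av_\phi\perp\cH$.
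\end{lemma}

\begin{lemma}\label{lem-fix}
Let $\cB$ be a closed ball about the origin of a real Hilbert space, and let $\cW$ be a nonempty compact convex subset of a Banach space. Let $T$ and $\Phi$ be continuous maps from $\cB\times\cW$ into the Hilbert space and into $\cW$, respectively. Assume $\{T(\phi,\omega)-\phi\}$ is relatively compact. Then there is a point $(\phi,\omega)$ at which $\Phi=\omega$ and one of the following holds:
\[
\textup{(a)}\ \ T=0;\qquad\qquad \textup{(b)}\ \ \phi\in\partial\cB\ \text{ and }\ \langle T,\phi\rangle<0 .
\]
\end{lemma}

\begin{lemma}\label{lem-runge}
Let $c\ge0$ be constant, $J=(I+cG)^{-1}$, and let $D\Subset\Omega$ be a ball. The restrictions of $J\cH$ to $D$ are dense in $\{v\in L^2(D):\Delta v=cv\}$.
\end{lemma}

We say that a function $s$ has a \emph{harmonic sign pattern} in a ball $D$ if $\phi s\le0$ in $D$ for some harmonic $\phi\not\equiv0$. Part (ii) below is in the spirit of the Harnack inequality for ratios of harmonic functions~\cite{LM}.

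\begin{lemma}\label{lem-pattern}
Let $s\in C^1(D)$ satisfy $\nabla s\ne0$ on $Z=\{s=0\}$.

\textup{(i)} If $\phi\not\equiv0$ is harmonic and $\phi s\le0$ in $D$, then $\{\phi=0\}=Z$, and $\nabla\phi$ is a strictly negative multiple of $\nabla s$ at each point of $Z$. In particular, $Z$ is an analytic hypersurface.

\textup{(ii)} Suppose that $D\setminus Z$ has finitely many components and $s_n\to s$ in $C^2(\overline D)$. If every $s_n$ has a harmonic sign pattern, then so does $s$.
\end{lemma}

\subsection{Constant ratio of the coefficients}
\begin{proof}[Proof of Theorem~\ref{thm-ratio}]
We first find a solution of $\Delta v=cv$ without a harmonic sign pattern in $D$. Use polar coordinates $(r,\xi)$ about a point below the plane $x_d=0$, so that $\xi_d>0$ on $\overline\Omega$. For $\tau>0$, let $A$ solve
\[
\Delta_{\mathbb S^{d-1}}A=\bigl(\tau^2+(d/2-1)^2\bigr)A
\]
on the upper hemisphere, with boundary value $1$. Then $A>0$. Let $Y\not\equiv0$ solve $Y''+(\tau^2-ce^{2t})Y=0$. Separation of variables shows that
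\[
v_*=r^{1-d/2}\,Y(\log r)\,A(\xi)
\]
satisfies $\Delta v_*=cv_*$. Its zero set in $D$ lies on finitely many concentric spheres, and $\nabla v_*\neq0$ there.

Choose $\tau$ so large that the radial diameter of $D$ meets three consecutive nodal spheres $\log r=t_1<t_2<t_3$. The coefficient $\tau^2-ce^{2t}$ is strictly decreasing. Sturm's comparison theorem, applied to $Y(t_2-t)$ and $Y(t_2+t)$, therefore gives
\begin{equation}\label{eq-gaps}
t_2<2t_2-t_1<t_3 .
\end{equation}
Suppose $\phi\not\equiv0$ is harmonic and $\phi v_*\le0$ in $D$. By Lemma~\ref{lem-pattern}(i), $\phi$ has the same zeros as $v_*$. The sum of $\phi$ and its Kelvin transform in the sphere $\log r=t_2$ has zero Cauchy data on that sphere. It therefore vanishes near the part $t_1\le\log r\le2t_2-t_1$ of the diameter. Since $\phi$ vanishes at one end of this segment, it vanishes at the other. This contradicts \eqref{eq-gaps}.

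By Lemma~\ref{lem-pattern}(ii), there is a $C^2(\overline D)$-neighborhood $\mathcal U$ of $v_*$ in which no function has a harmonic sign pattern. In particular $0\notin\mathcal U$. Lemma~\ref{lem-runge} on a slightly larger ball, together with interior estimates, provides $\psi_0\in\cH$ and $\rho>0$ such that
\[
v_\phi:=J(\psi_0+\phi)\in\mathcal U\qquad\text{for all }\phi\in\cB .
\]
The operator $J-I=-cGJ$ is compact. For $\|\phi\|=\rho$ we have $(J\phi,\phi)\ge2\gamma$, where $2\gamma=\rho^2/(1+c\|G\|)$. Let $\chi$ be a cutoff that is positive exactly on $D$.

We claim that \eqref{eq-sign} holds for some $\kappa$. Otherwise there are $\phi_n$ with $\|\phi_n\|=\rho$ and
\[
(J\psi_0,\phi_n)+n\int\chi\,(\phi_nv_{\phi_n})^+<-\gamma .
\]
Along a subsequence, $\phi_n\to\phi\in\cB$ weakly, and $\phi_n\to\phi$, $v_{\phi_n}\to v_\phi$ uniformly on $D$. Then $(J\psi_0,\phi)\le-\gamma$, so $\phi\not\equiv0$ on $D$ by analyticity. Also $\phi v_\phi\le0$ on $D$. This contradicts $v_\phi\in\mathcal U$.

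Lemma~\ref{lem-sign} now gives $a$ and $\phi$ with $av_\phi\perp\cH$. Since $v_\phi+cGv_\phi=\psi_0+\phi\in\cH$, the pair $\alpha=1/a$, $\beta=c/a$ is singular by Lemma~\ref{lem-crit}.
\end{proof}

\subsection{Nearly constant second-order coefficient}
\begin{proof}[Proof of Theorem~\ref{thm-beta}(ii)]
Take $w=u$ in \eqref{eq-weak} and put $z=\sqrt\beta\,u$. Integration by parts gives
\begin{equation}\label{eq-logbeta}
0=\int\alpha|\Delta u|^2+\int|\nabla z|^2-\frac14\int|\nabla\log\beta|^2z^2 .
\end{equation}
For the stated $p$, the H\"older and Sobolev inequalities bound the last integral by $C\|\nabla\log\beta\|_{L^p}^2\|\nabla z\|^2$. Hence $u=0$ if $\eta_p$ is small.
\end{proof}

For part (i) we place two thin layers, in which $\alpha$ is very small, on opposite sides of the zero set of $v$. Their contributions to $\Delta u$ cancel. Because $\beta$ differs slightly between the layers, their contributions to $\Delta v$ do not cancel and produce a kink. Similar profiles occur in two-phase flame models~\cite{CLW}.

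\begin{proof}[Proof of Theorem~\ref{thm-beta}(i)]
Let $B_r$ be the ball of radius $r$ about the origin. We work on an arbitrary box $\Omega\Supset B_3$ and rescale at the end. Lemmas~\ref{lem-crit} and~\ref{lem-runge} hold on every box. The constants $C,\rho,\nu,m,n$ below do not depend on the box.

\emph{Step 1: a weighted norm.} Fix a cutoff $a_*$ that is positive exactly on $B_3$. For $0<\tau\le1$ put
\[
a_0=a_*+\tau,\qquad \langle f,g\rangle=\int a_0fg,\qquad \|f\|_0^2=\langle f,f\rangle .
\]
Let $P$ be the projection onto $\cH$ in this inner product, let $\cB$ be the ball of radius $\rho$ in this norm, and put $\widetilde G=(I-P)G$. If $\tau$ is small, depending on the box, then
\begin{equation}\label{eq-Gt}
\|\widetilde GF\|_0\le C\|F\| .
\end{equation}
Indeed, let $\|F\|\le1$. In $L^2(B_3)$, the function $GF$ is within an absolute constant of a harmonic function. By Lemma~\ref{lem-runge}, $\|GF-\psi\|_{L^2(B_3)}<C$ for some $\psi\in\cH$. Since $G$ is compact, finitely many $\psi$ suffice for all such $F$. It remains to take $\tau$ so small that $\tau\|GF-\psi\|^2\le1$ for all of them.

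Choose $\rho$ so that every harmonic $\phi$ on $B_3$ with $\int a_*\phi^2\le\rho^2$ has $\|\phi\|_{C^1(\overline B_2)}\le1/100$. Choose $\psi_0\in\cH$ with $\|\psi_0-x_d\|_{L^2(B_3)}\le\rho/8$. Decrease $\tau$ until $\tau^{1/2}\|\psi_0\|\le\rho/8$. Then $\|\psi_0\|_0\le C$ and
\begin{equation}\label{eq-psi0}
\Bigl|\langle\psi_0,\phi\rangle-\int a_*x_d\phi\Bigr|\le\rho^2/4\qquad(\phi\in\cB).
\end{equation}
The set
\[
\cW=\{\widetilde GF:\ \|F\|\le\nu,\ \ |F|\le\nu\text{ a.e. on }B_2\}
\]
is convex and compact in $L^2(\Omega)\cap C^1(\overline B_1)$. By \eqref{eq-Gt} and interior estimates, its elements satisfy
\[
\|\omega\|_0+\|\omega\|_{L^\infty(B_2)}+\|\omega\|_{C^{1,1/2}(\overline B_1)}\le C\nu .
\]
Fix $\nu$ so that the right side is at most $\min(\rho/4,1/100)$. For $(\phi,\omega)\in\cB\times\cW$ put $s=\psi_0+\phi+\omega$. Then $\|s-x_d\|_{C^1(\overline B_1)}\le3/100$.

\emph{Step 2: the layers.} Fix $\theta\in C_c^\infty((1/2,1))$ with $\theta\ge0$ and $\int\theta=1$. For $0<m\le1/2$, an integer $n$, and $j\in\{0,\eta\}$, define $\Theta_j$ by
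\[
\Theta_j''(t)=mn^3\bigl[(1+j)\theta(n^3t)-\theta(-n^3t)\bigr],\qquad \Theta_j'(0)=-m,\qquad\Theta_j(0)=0 .
\]
Then $|\Theta_j'|\le m$, and $\Theta_0'(t)=0$ for $|t|\ge n^{-3}$. Also $\Theta_\eta(t)\to\eta m\,t^+$ uniformly as $n\to\infty$. Take cutoffs $\chi_0\in C_c^\infty(B_{1/2})$ and $\chi\in C_c^\infty(B_1)$ that equal $1$ on $B_{1/4}$ and $B_{3/4}$, respectively. Set
\[
v=s+\chi_0\Theta_\eta(s),\qquad b=a_0+n\chi\,\sigma(\phi v),\qquad g_j=\chi_0\Theta_j''(s)|\nabla s|^2+n^{-2}bv .
\]
The function $v$ has the sign of $s$, and $|v|\ge|s|/2$. We want $\Delta v=g_\eta$ and $(g_0,\psi)=0$ for all $\psi\in\cH$.

By the chain rule, $\Delta v=g_\eta$ is equivalent to $-\Delta\omega=F$, where
\[
F=\frac{2\Theta_\eta'(s)\nabla\chi_0\cdot\nabla s+\Theta_\eta(s)\Delta\chi_0-n^{-2}bv}{1+\chi_0\Theta_\eta'(s)} .
\]
We have $\|F\|+\|F\|_{L^\infty(B_2)}\le C(m+1/n)$. Fix $m$ so small that this is at most $\nu$ for all large $n$, and that $\|v-s\|_0\le\rho/4$. Define
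\[
\Phi=\widetilde GF\in\cW,\qquad T=P(n^2g_0/a_0).
\]
Both maps are continuous. The set $\{T-\phi\}$ is relatively compact, because $T-\phi$ depends continuously on $\omega\in\cW$ and on $\phi|_{B_1}$, which ranges over a compact subset of $C^1(\overline B_1)$. Lemma~\ref{lem-fix} gives a point at which $\Delta v=g_\eta$ and (a) or (b) holds.

\emph{Step 3: alternative (b) fails for large $n$, uniformly in the box.} On $B_1$ we have $|\Delta s|\le\nu$, and the set $\{|s|<n^{-3}\}\cap B_1$ has measure $O(n^{-3})$. Therefore
\[
n^2\int\chi_0\Theta_0''(s)|\nabla s|^2\phi=-n^2\int\Theta_0'(s)\operatorname{div}(\chi_0\phi\nabla s)=O(1/n).
\]
If (b) holds, then \eqref{eq-psi0} and $\|v-\psi_0-\phi\|_0\le\rho/2$ give
\[
0>\langle T,\phi\rangle\ge\int a_*x_d\phi+\frac{\rho^2}{4}+n\int\chi\,\sigma(\phi v)\,\phi v-\frac Cn .
\]
Suppose this occurs for a sequence $n\to\infty$, on boxes that may depend on $n$. Pass to a subsequence along which $\phi$ converges weakly in $L^2(a_*dx)$ and locally uniformly in $B_3$, while $s$ converges in $C^1(\overline B_1)$. Denote the limits by $\phi$ and $s$ again.

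The limit $\phi$ is harmonic, and it is nonzero because $\int a_*x_d\phi\le-\rho^2/4$. The limit of $v$ is $s+\eta m\chi_0s^+$, which has the sign of $s$, so $\phi s\le0$ in $B_{3/4}$. By Lemma~\ref{lem-pattern}(i), the zero set of $s$ in $B_{3/4}$ is analytic. It contains a connected graph $Z'$ over $\{|x'|<2/3\}$, where $x'=(x_1,\dots,x_{d-1})$, and $|x_d|\le3/100$ on $Z'$.

On $B_1\cap\{s\ne0\}$ we have $g_\eta\to0$ locally uniformly. Hence $s+\eta m\chi_0s^+$ is harmonic on each side of $Z'$, and it vanishes on $Z'$. A harmonic function that vanishes continuously on an analytic part of the boundary is analytic up to that part~\cite{MN}. The ratio of the two one-sided derivatives in $x_d$ is therefore analytic on $Z'$. This ratio equals $1+\eta m\chi_0$, which is $1$ for $|x'|>1/2$ but not at $x'=0$. This is a contradiction.

\emph{Step 4: the coefficients.} Fix $n$ so large that (a) holds on every box. Then $g_0\perp\cH$ in $L^2(\Omega)$. The function $v$ differs from an element of $\cH$ by $GF+\chi_0\Theta_\eta(s)\in H^2\cap H_0^1$, whose Laplacian is $g_\eta$. Thus $v+Gg_\eta\in\cH$.

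In $B_1$, the equation $-\Delta\omega=F$ has a right side that is smooth in $(x,\omega,\nabla\omega)$. Interior regularity shows that $s$ is smooth in $B_1$, with derivatives on $B_{1/2}$ bounded independently of the box. Define
\[
a=n^{-2}b+\chi_0|\nabla s|^2\,\Theta_0''(s)/v,\qquad c=n^{-2}b+\chi_0|\nabla s|^2\,\Theta_\eta''(s)/v .
\]
The last terms are nonnegative, and they are taken to be zero where $|s|\le n^{-3}/2$. So $a$ and $c$ are smooth, positive, and constant outside $B_3$. Since $av=g_0$ and $cv=g_\eta$, Lemma~\ref{lem-crit} shows that $\alpha=1/a$, $\beta=c/a$ is singular. By construction $1\le\beta\le1+\eta$, $\beta=1$ outside $B_{1/2}$, and $|\nabla\beta|\le C_\eta$ independently of the box.

Finally, apply this to the box $R^{-1}((0,1)^d-x_0)$, where $x_0$ is the center of the cube. The pair
\[
R^2\alpha\bigl((x-x_0)/R\bigr),\qquad\beta\bigl((x-x_0)/R\bigr)
\]
is singular on the unit cube. The gradient of its second member has $L^p$ norm at most $C_\eta R^{d/p-1}$, which tends to $0$ as $R\to0$.
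\end{proof}

\subsection{Examples of nearly optimal contrast}
Here we put a ripple of height $\delta$ into the zero set of $v$. Its frequency is slightly too high for the zero set of a bounded harmonic function to follow. The two zero sets then enclose a region that contributes $\delta^3$ to the integral in \eqref{eq-sign}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-contrast}]
Move the origin to the center of the cube. Fix $\ell>0$ with $4\ell<1/2-r_0$ and a cutoff $\chi\in C_c^\infty(B_{4\ell})$ equal to $1$ on $B_{2\ell}$. By Lemma~\ref{lem-runge} with $c=0$ and interior estimates, there are $\psi_0\in\cH$ and $\rho>0$ with the following property. For all $\phi\in\cB$ and all small $\varepsilon$, the function
\[
w=(I+\tfrac\varepsilon2G)^{-1}(\psi_0+\phi)
\]
satisfies $|w-x_d|\le\ell/2$ and $|\nabla(w-x_d)|\le1/4$ on $B_{4\ell}$, and $\|w\|_{C^3(B_{4\ell})}\le C$. Note that $\Delta w=\frac\varepsilon2w$.

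\emph{Step 1: the ripple.} Let $k\ge1$ and $\delta=\mu\varepsilon k^{-4}$, where $\mu$ is a small constant. Define
\[
\zeta=\chi\cos kx_1,\qquad s=w+\delta\zeta,\qquad e=-\frac{\delta(\Delta\zeta-\frac\varepsilon2\zeta)}{2|\nabla s|^2},\qquad v_\phi=s+es^2,
\]
with $e=0$ outside $B_{4\ell}$. Then $\|s\|_{C^3(B_{4\ell})}\le C$ and $\|e\|_{C^2}\le C\mu\varepsilon$. Since $\Delta s=\frac\varepsilon2s-2e|\nabla s|^2$, we obtain $\Delta v_\phi=c_\phi v_\phi$ with
\[
c_\phi=\frac{\frac\varepsilon2+s\Delta e+4\nabla e\cdot\nabla s+2e\Delta s}{1+es}.
\]
This function is smooth and equals $\varepsilon/2$ outside $B_{4\ell}$. Fix $\mu$ so that $|c_\phi-\varepsilon/2|\le\varepsilon/4$ for all $\phi$ and $k$. Because $v_\phi-w$ has compact support,
\begin{equation}\label{eq-ripple}
v_\phi+G(c_\phi v_\phi)=w+\tfrac\varepsilon2Gw=\psi_0+\phi .
\end{equation}
It follows that $\{v_\phi-\phi\}$ is relatively compact and $\|v_\phi-\psi_0-\phi\|\le C\varepsilon$.

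\emph{Step 2: the sign condition.} We claim that there is a constant $K$ such that \eqref{eq-sign} holds for all $\varepsilon<1/K$, with
\[
k=K\log(1/\varepsilon),\qquad\kappa=K\delta^{-3},\qquad\gamma=\rho^2/2 .
\]
If not, it fails along sequences $K_n\to\infty$, $\varepsilon_n\to0$ and $\phi_n\rightharpoonup\phi$. Write $w_n,v_n,k,\delta$ for the corresponding objects. Then $(\psi_0,\phi)\le-\rho^2/2$, so $\phi\not\equiv0$, and
\begin{equation}\label{eq-small}
\int\chi\,(\phi_nv_n)^+=o(\delta^3).
\end{equation}
Both $w_n$ and $v_n$ converge to $w_\infty=\psi_0+\phi$ uniformly on $B_{4\ell}$. Hence $\phi w_\infty\le0$ on $B_{2\ell}$. The function $w_\infty$ has a zero $x^0$ on the $x_d$-axis with $|x^0|\le\ell/2$. By Lemma~\ref{lem-pattern}(i), $\phi(x^0)=0$ and $\partial_d\phi(x^0)<0$.

The functions $\phi_n$ and $w_n$ are bounded in $L^2$ and solve $\Delta\phi_n=0$ and $\Delta w_n=\frac{\varepsilon_n}2w_n$. They therefore extend holomorphically, and converge, in a fixed complex neighborhood of $x^0$. By the implicit function theorem, their zero sets near $x^0$ are graphs $x_d=f_n(x')$ and $x_d=g_n(x')$, respectively. Here $f_n$, $g_n$ and $A_n=\partial_dw_n(x',g_n(x'))$ are holomorphic and uniformly bounded on a fixed polydisc about $0$. Let $D'$ be the set of real points of the concentric polydisc with half the radius.

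Over $D'$, the zero set of $v_n$ is given by $w_n=-\delta\cos kx_1$. It is the graph of
\[
z_n=g_n-\frac{\delta\cos kx_1}{A_n}+O(\delta^2).
\]
Near $x^0$ we have $\partial_d\phi_n\le-1/C$ and $\partial_dv_n\ge1/2$. So between the graphs of $f_n$ and $z_n$,
\[
\phi_nv_n\ge C^{-1}|x_d-f_n|\,|x_d-z_n| .
\]
Integrating and using \eqref{eq-small} gives $\|f_n-z_n\|_{L^3(D')}=o(\delta)$. With $F_n=A_n(f_n-g_n)$, this becomes
\begin{equation}\label{eq-approx}
\|F_n+\delta\cos kx_1\|_{L^3(D')}=o(\delta).
\end{equation}

By Cauchy's estimate, $F_n$ differs on $D'$ by $O(\delta^2)$ from its Taylor polynomial $\Pi_n$ in $x_1$ of degree $N=\lceil2\log_2(1/\delta)\rceil$. Since $K_n\to\infty$, we have $N=o(k)$. Each maximal segment of $D'$ parallel to the $x_1$-axis contains at least $k/C$ full periods of $\cos kx_1$, and $\Pi_n$ changes sign in at most $N$ of them. On each remaining period, $\int|\Pi_n+\delta\cos kx_1|^3dx_1\ge\delta^3/(Ck)$. Summing over the periods contradicts \eqref{eq-approx} and proves the claim.

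Lemma~\ref{lem-sign} now provides $\phi$ and $a$. By \eqref{eq-ripple} and Lemma~\ref{lem-crit}, the pair $\alpha=1/a$, $\beta=c_\phi/a$ is singular. It is constant outside $B_{4\ell}$, satisfies $0<\beta\le\varepsilon\alpha$, and has contrast at most $1+K\delta^{-3}\le C\varepsilon^{-3}\log^{12}(1/\varepsilon)$.
\end{proof}

\subsection{Two-dimensional lower bound}
To improve on \eqref{eq-standard}, we estimate the product $uv$ directly instead of its two factors. The Cauchy transform is used much as in the similarity principle for generalized analytic functions~\cite{Ve}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-contrast}]
Let $u$ be a nonzero null solution for a pair as in the definition of $\kappa_*(\varepsilon)$, with contrast $\kappa$ and $\varepsilon\le1$. Put $v=\alpha\Delta u$.

Reflect $u,v$ oddly and $a,c$ evenly across the sides in $\partial\Omega_2$. If two opposite sides lie in $\partial\Omega_2$, the extensions have period $2$ in that direction. We obtain a rectangle or a bounded cylinder $\widetilde\Omega$ on which
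\[
u\in H_0^2(\widetilde\Omega),\qquad\Delta u=av,\qquad\Delta v=cv .
\]
The last equation follows from \eqref{eq-weak}, because the odd part of a test function restricts to an element of $X$. All integrals below are over $\widetilde\Omega$ unless indicated. Normalize so that $1\le a\le\kappa$ and $\int av^2=1$.

\emph{Step 1: a weighted bound for $\Delta u$.} We show that
\begin{equation}\label{eq-I}
E:=\int|\Delta u|\,(|v|+|\nabla v|)\le C\kappa^{1/3}.
\end{equation}
Let $\Sigma$ be the strip of width $r_0/2$ along $\partial\widetilde\Omega$. On the strip of width $r_0$, $a$ equals a constant $a_1\ge1$, so $\Delta^2u=c\Delta u$ there. The clamped biharmonic problem on a rectangle has the regularity $\|w\|_{H^4}\le C\|\Delta^2w\|_{L^2}$ for $w\in H_0^2$~\cite{BR}. On the cylinder this is classical smooth-boundary regularity. Apply it to $u$ times a cutoff that equals $1$ on $\Sigma$, and bound the commutator by interior estimates. This gives
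\[
a_1\|v\|_{H^2(\Sigma)}\le C\|\Delta u\|_{L^2}\le C\kappa^{1/2}.
\]
In particular $v\in H^2(\widetilde\Omega)$. Since $\|v\|_{L^2(\Sigma)}\le a_1^{-1/2}$, interpolation yields
\[
\int_\Sigma a|v||\nabla v|\le Ca_1\|v\|_{L^2(\Sigma)}^{3/2}\|v\|_{H^2(\Sigma)}^{1/2}\le C\kappa^{1/4}.
\]

Next take a cutoff $\chi\in C_c^\infty(\widetilde\Omega)$ equal to $1$ outside $\Sigma$. Since $\|v\|_{L^2}\le1$ and $c\le1$, we have $|v|+|\nabla v|\le C$ on its support. Testing $\Delta v=cv$ with $\chi\max(-\lambda,\min(v,\lambda))$ gives
\[
\int_{\{|v|<\lambda\}}\chi|\nabla v|^2\le C\lambda\qquad(\lambda>0).
\]
Split the complement of $\Sigma$ according to whether $|v|\ge\lambda|\nabla v|$. Then
\[
\int_{\widetilde\Omega\setminus\Sigma}a|v||\nabla v|\le\frac1\lambda\int av^2+\kappa\lambda\int_{\{|v|<C\lambda\}}\chi|\nabla v|^2\le\frac1\lambda+C\kappa\lambda^2 .
\]
The choice $\lambda=\kappa^{-1/3}$ proves \eqref{eq-I}.

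\emph{Step 2: a product inequality.} Write $z=x_1+ix_2$, with $x_2$ the periodic variable if there is one. The operator $\bar\partial$ has the locally integrable fundamental solution $1/(\pi z)$ on the plane and $\frac12\coth(\pi z/2)$ on the cylinder. Hence
\[
\|F\|_{L^1}\le C\|\bar\partial F\|_{L^1}\qquad\text{for }F\in W^{1,1}_0(\widetilde\Omega).
\]
Each of $u_zv_z$, $u_zv$, $uv_z$, $uv$ is a product of an $H_0^1$ function and an $H^1$ function, so it lies in $W_0^{1,1}$. Moreover,
\begin{align*}
\bar\partial(u_zv_z)&=\tfrac14v_z\Delta u+\tfrac14c\,u_zv, &
\bar\partial(u_zv)&=\tfrac14v\Delta u+u_zv_{\bar z},\\
\bar\partial(uv_z)&=u_{\bar z}v_z+\tfrac14c\,uv, &
\bar\partial(uv)&=u_{\bar z}v+uv_{\bar z}.
\end{align*}
Let $N_1,\dots,N_4$ be the $L^1$ norms of the four products, in this order. Since $u$ and $v$ are real, $|u_{\bar z}|=|u_z|$ and $|v_{\bar z}|=|v_z|$. Therefore
\[
N_1\le C(E+\varepsilon N_2),\quad N_2\le C(E+N_1),\quad N_3\le C(N_1+\varepsilon N_4),\quad N_4\le C(N_2+N_3).
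\]
For small $\varepsilon$, the first two inequalities give $N_1+N_2\le CE$, and the last two then give $N_4\le CE$. By \eqref{eq-energy} and \eqref{eq-I},
\[
1=\int cuv\le\varepsilon N_4\le C\varepsilon\kappa^{1/3}.\qedhere
\]
\end{proof}

\section{Consequences for the HOC solver}
In the experiments of~\cite{LPQW}, the condition number of $S_h$ grows like $h^{-1}$. The examples above rule out such a bound for general admissible coefficients. Let $\operatorname{cond}$ be the Euclidean condition number, taken to be infinite for a singular matrix.

\begin{corollary}\label{cor-discrete}
Let $\partial\Omega_1=\{x_1=0\}$, and let $(\alpha,\beta)$ be a singular admissible pair that is constant near $\partial\Omega$. Let $S_h(t)$ be the Schur complement for $(\alpha,t\beta)$. For all sufficiently small $h$ and $|t-1|$, both equations in \eqref{eq-hoc} satisfy the discrete maximum principle, and
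\[
\operatorname{cond}S_h(t)\ge\frac{1}{C\,(h^4+|t-1|)},
\]
where $C$ depends only on the pair. If in addition $t\ne1$, the pair $(\alpha,t\beta)$ is nonsingular.
\end{corollary}

\begin{proof}
The singular values of the parameter $t$ are the reciprocals of the nonzero eigenvalues of a compact operator on $X$. They are therefore isolated, which proves the last assertion.

The off-center weights of $L_h$ are nonnegative, and those of the nearest neighbors are at least $1/(3h^2)$. The weights of $M$ are nonnegative and involve only the center and its nearest neighbors. So the discrete maximum principle holds for small $h$, and $x_1(1-x_1)$ is a barrier for both equations.

Let $u,v\in C^\infty(\overline\Omega)$ satisfy $\Delta v=cv$ and $\Delta u=av$, with $u=0$ on $\partial\Omega$ and $v=0$ on $\partial\Omega_2$. Let $Q$ be the grid restriction of $q=v|_{\partial\Omega_1}$, and put $\vartheta=h^4+|t-1|$. The residuals of $u,v$ in the scheme for $(\alpha,t\beta)$ are $O(\vartheta)$. The barrier gives $|V-v|\le C\vartheta$ and then $|U-u|\le C\vartheta x_1$. The weights $(6,-\frac32,\frac29)$ at the points $1,2,3$ map $x,x^2,x^3,x^4$ to $\frac{11}3,2,0,0$. Since $\alpha\,\partial_1^2u=q$ on $\partial\Omega_1$, Taylor expansion yields
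\begin{equation}\label{eq-Sh}
S_h(t)Q=-\frac{11\alpha}{3h}\,\partial_1u\big|_{\partial\Omega_1}+O(\vartheta/h)
\end{equation}
uniformly on the face.

First let $u$ be a nonzero null solution. Odd reflection across $\partial\Omega_2$ gives a problem with smooth coefficients on a periodic slab, so $u\in C^\infty(\overline\Omega)$. Its trace $q$ is not identically zero, by the maximum principle for $v$. Since $\partial_1u=0$ on the face, \eqref{eq-Sh} shows that the least singular value of $S_h(t)$ is at most $C\vartheta/h$.

Next solve the two continuous subproblems with $q=\prod_{i\ge2}\sin(j\pi x_i)$ for $j=1,2,\dots$. The resulting functions $u$ are smooth by reflection, and they are linearly independent. The null space is finite-dimensional, so $\partial_1u\not\equiv0$ on the face for some $j$. Then \eqref{eq-Sh} gives $\|S_h(t)\|\ge1/(Ch)$.
\end{proof}

\begin{remark}
The convergence theorem of~\cite{LPQW} assumes that the error in the augmented variable is $O(h^{7/2})$. For the singular pairs of Corollary~\ref{cor-discrete} and zero data, the scheme is solved by $U=V=Q=0$, while there is a smooth exact solution with $q\not\equiv0$. That assumption therefore cannot be derived from smoothness and positivity. There is no conflict with the computations of~\cite{LPQW} for $\beta=x+y+z+10$. On the unit cube this choice has $|\nabla\log\beta|\le\sqrt3/10$, and \eqref{eq-logbeta} shows that it is nonsingular for every $\alpha$.
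\end{remark}

\section{Conclusions}
We have shown that the augmented formulation of \eqref{eq-pde} can be singular on the square and the cube for smooth positive coefficients. The obstruction lies in the differential equation, so a different discretization or preconditioner cannot remove it. An extension of the convergence theory to $\beta\ne0$ needs a further hypothesis. Smallness of $\nabla\log\beta$ in $L^p$ guarantees solvability for $p>d$ and does not for $p<d$. In two dimensions, with $\alpha$ constant in a fixed boundary strip, solvability also holds when $\max(\beta/\alpha)$ is below a small multiple of the contrast to the power $-1/3$, and this exponent is optimal.

Several cases are not settled here. These are the endpoint $p=d=2$ in Theorem~\ref{thm-beta}, the logarithmic factor in Theorem~\ref{thm-contrast}, and the critical exponent in three dimensions or without the boundary strip. In the last two cases, \eqref{eq-standard} and our examples place the exponent between $2$ and $3$.

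\appendix
\section{Proofs of Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem-fix}]
Let $\mathcal R$ be the radial retraction onto $\cB$. By Schauder's theorem, the map $(\phi,\omega)\mapsto(\mathcal R(\phi-T),\Phi)$ has a fixed point. If $\phi-T\in\cB$ there, then $T=0$. Otherwise $\phi\in\partial\cB$ and $\phi-T=\lambda\phi$ with $\lambda>1$, so $\langle T,\phi\rangle<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-sign}]
Let $P$ be the $L^2$ projection onto $\cH$. Define
\[
a_\phi=1+\kappa\chi\,\sigma(\kappa\phi v_\phi/\gamma),\qquad T\phi=P(a_\phi v_\phi).
\]
On $\operatorname{supp}\chi$, the pairs $(\phi,v_\phi)$ form a relatively compact subset of $C^0\times L^2$, and $(a_\phi-1)v_\phi\in L^2$ depends continuously on them. So $T$ is continuous and $\{T\phi-\phi\}$ is relatively compact. From $t\sigma(t)\ge t^+-1$, $|\Omega|=1$ and \eqref{eq-sign}, we get for $\|\phi\|=\rho$
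\[
(T\phi,\phi)\ge(v_\phi,\phi)+\kappa\int\chi\,(\phi v_\phi)^+-\gamma\ge0 .
\]
Lemma~\ref{lem-fix}, with $\cW$ a single point, gives $\phi$ with $T\phi=0$. Take $a=a_\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-runge}]
Let $g\in L^2(D)$, extended by zero, be orthogonal to $J\cH$. Since $J$ is self-adjoint, $Jg=\Delta w$ for some $w\in X$. Thus $g=\Delta w-cw$. In the connected set $\Omega\setminus\overline D$, the function $w$ solves $\Delta w=cw$, and it has zero Cauchy data on a face. Its extension by zero across that face is again a solution, hence analytic. So $w=0$ outside $D$ and $w\in H_0^2(D)$. Consequently $g$ is orthogonal to every $v\in L^2(D)$ with $\Delta v=cv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-pattern}]
(i) The strong maximum principle gives $\phi\ne0$ off $Z$. Since $s$ changes sign at each $x_0\in Z$, we have $\phi(x_0)=0$. Let $H$ be the leading homogeneous Taylor polynomial of $\phi$ at $x_0$. It is harmonic, and rescaling about $x_0$ gives $H(y)\,(\nabla s(x_0)\cdot y)\le0$ for all $y$. Spherical harmonics of different degrees are orthogonal, so $H$ has degree one. It is then a negative multiple of $\nabla s(x_0)\cdot y$.

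(ii) Let $\phi_n\not\equiv0$ be harmonic with $\phi_ns_n\le0$. Choose a point $y_j$ in each component of $D\setminus Z$. For large $n$ we may normalize so that $\max_j|\phi_n(y_j)|=1$. By Harnack's inequality, $\phi_n$ is bounded on compact subsets of $D\setminus Z$.

Fix $x_0\in Z$. The zero sets of $s_n$ are uniformly $C^2$ near $x_0$. Hence, for large $n$, each nearby $x$ with $s_n(x)\ne0$ lies in a ball of fixed radius on which $s_n\ne0$. The ball can be chosen with its center in a fixed compact subset of $D\setminus Z$ and with $x$ at distance at least $|s_n(x)|/C$ from its boundary. Harnack's inequality in this ball gives $|\phi_n(x)|\le C|s_n(x)|^{1-d}$. Thus $|\phi_n|^{1/d}$ is bounded in $L^1$ near $x_0$.

For every $q>0$, a function harmonic in $B(x,r)$ satisfies $|\phi(x)|^q\le C_qr^{-d}\int_{B(x,r)}|\phi|^q$ \cite[Section~9]{FS}. So $\phi_n$ is locally bounded in $D$. A subsequence converges to a harmonic $\phi$ with $\phi s\le0$ and $\max_j|\phi(y_j)|=1$.
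\end{proof}

\end{document}
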